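# Expressiveness Hierarchies for Two-Way and Block-Sparse Hybrid Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid models keep a few full attention layers and fill the rest of the stack with cheaper ones. Ye et al. (2026) proved that small causal recurrences do not let $L$ full layers match $L+2$. Their argument needs the cheap layers to send information only forward, and to send very little of it. We remove each assumption in turn.

First, we let recurrences run in both directions. For next-token prediction, they can always replace one causal full layer but cannot in general replace two. This holds on average, even with total state $n^{1-\varepsilon}$ and width $n^{\varepsilon/L}/2^{O(L)}$, and both thresholds are nearly tight for our task.

Second, we consider block-sparse layers, whose summaries grow linearly with the prompt. Suppose the summaries hold at most a $1-\varepsilon$ fraction of the prompt's bits and each position selects a constant number of raw blocks. Then $L$ full layers need polynomial size to match $L+1$. The fraction $1-\varepsilon$ cannot be raised to $1$.

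## 1 Introduction

Full attention takes quadratic time, so many language models use it in only some layers. The first hierarchy theorem for such models is due to Ye et al. (2026). They follow each of $L$ full layers by $2^{O(L^2)}$ causal linear attention layers. This hybrid needs width $n^{2^{-O(L)}}$ for a function composition task that $L+2$ full layers solve with polylogarithmic width.

Two common kinds of cheap layer lie outside that theorem.

The first kind *looks ahead*. The prompt is available all at once, so linear layers can read it in both directions (Arora et al., 2024; Hwang et al., 2024). The proof of Ye et al. varies later tokens while earlier states stay fixed, which is now impossible. Their statement fails too. A right-to-left recurrence meets the query and then the functions in the order they are applied. It evaluates the composition with $O(\log n)$ bits, and a left-to-right recurrence returns the answer. No full layer is needed.

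The second kind *has a large memory*. Block-sparse layers read a summary of every block and then open a few blocks (Yuan et al., 2025), and summary layers have been interleaved with full layers in practice (OneRec Team, 2026). The proof of Ye et al. needs the recurrent state to be much shorter than the prompt, whereas summaries have linear total length. Their task is also easy for block selection, since each step reads one token at a known position.

*Is the number of full layers still a resource that these stronger layers cannot supply?* We show that it is, using new tasks.

### 1.1 Our result

Let $H$ be the number of heads, $d$ the head dimension, $p$ the precision and $n$ the prompt length. We call $Hdp$ the *width*. Full layers are always causal. A *scan* is a recurrent layer running in either direction. The *bandwidth* $S$ is the total number of state bits over all scans.

**Theorem 1.1 (Two-way hybrids).** Let $L,M\ge1$ and $r\ge2$ be integers. The task $\mathsf{GatedSum}(L,M,r)$ has binary prompts of length $Mr^L\le n\le3Mr^L$, and the following hold.

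- **(a)** $L+2$ full layers solve it with width $O(\log n)$.
- **(b)** Suppose a two-way hybrid with $L$ full layers satisfies
$$Hdp\le\frac{r}{2^{2L+9}}\qquad\text{and}\qquad S\le\frac{M}{32(L+1)}.$$
Then it is correct on at most a $\frac12+2^{1-M/32}$ fraction of prompts.
- **(c)** $L$ full layers suffice with width $O(\log n)$ and $S=M+1$. They also suffice with width $O(r\log n)$ and $S=1$.
- **(d)** No task can replace $L+2$ by $L+1$. The answer of any $(L+1)$-layer Transformer is computed by a two-way hybrid with $L$ full layers, the same width, and $S\le6Hdp$.

Taking $M\approx n^{1-\varepsilon}$ gives the parameters in the abstract. The scans may be placed anywhere in the stack.

The saving in (d) depends on there being only one output position. If every position must produce an output, scans cannot in general save even one layer (Corollary 4.2).

For the second theorem, context tokens have $b$ bits and blocks have $B$ tokens. Let $R$ be the number of summary bits per block and $t$ the number of blocks selected per position, both totalled over all layers.

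**Theorem 1.2 (Block-sparse hybrids).** Fix integers $L,t\ge0$ and $\varepsilon\in(0,1)$. For every sufficiently large integer $W$, every $B\le W$ and every $1\le b\le\log W$, there is a task with prompt length $W\le n\le W^{2(t+1)(L+2)^2}$ such that the following hold.

- **(a)** $L+1$ full layers solve it with width $O(\log^2n)$.
- **(b)** No sparse hybrid with $L$ full layers, $a$ sparse layers and at most $t$ selections solves it if
$$R\le(1-\varepsilon)Bb,\qquad4(L+a)Hdp\le W,\qquad S\le W.$$

The threshold on $R$ is sharp. At $R=Bb$ the summaries can be the blocks themselves, and no full layer is needed.

The $(B,k)$-sparse layers of Ye et al. have $R=aHdp$ and $t=ak$. For constant $a$ and $k$, taking $b=\lfloor\log W\rfloor$ gives
$$Hdp=\Omega\big(\min\{B\log n,\ n^{c}\}\big)$$
for a constant $c>0$. They proved a $B\log n$ bound for one sparse layer alone. On our task it persists for several sparse layers mixed with any fixed number of full layers.

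| Cheap layers added to $L$ full layers | Budget | Full depth not matched | Width needed |
|---|---|---|---|
| Causal linear (Ye et al., 2026) | $2^{O(L^2)}$ layers | $L+2$ | $n^{2^{-O(L)}}$ |
| Two-way scans (Theorem 1.1) | $n^{1-\varepsilon}$ bits | $L+2$, optimal | $n^{\varepsilon/L}/2^{O(L)}$ |
| Block-sparse, constant $a,t$ (Theorem 1.2) | $(1-\varepsilon)bn$ bits | $L+1$, optimal | $n^{\Omega(1/L^2)}$ |

*Table 1. Hierarchies for hybrid attention.*

### 1.2 Organization and overview

Section 2 defines the models and tasks. Section 3 removes the backward flow of information by reducing a two-way hybrid to a family of causal tests. Section 4 bounds the correlation of each test with $\mathsf{GatedSum}$. Section 5 treats sparse hybrids. All upper bounds are in Appendix A.

### 1.3 Related work

**Lower bounds for causal Transformers.** Chen, Peng and Wu (2025) proved the first unconditional multi-layer bound. They introduced the autoregressive communication model and the use of segments that shrink toward the end of the prompt. We use both, and Section 5 builds on their induction over indistinguishable sets of tables. Eitan, Yehudai and Maron (2026) prove an $\Omega(\sqrt n)$ bound for causal hybrids with one full layer, allowing top-$\kappa$ access to its cache. We know of no earlier hierarchy for non-causal cheap layers or for summaries of linear total size.

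**Sparse attention.** Ding (2026) separates two full layers from any constant number of top-$k$ layers, for polynomially large $k$. His bound allows many more selections than ours. His sparse model has no full layers and no dense attention over summaries, so the results are incomparable.

**Techniques.** Recording the states that pass a cut is the crossing-sequence method (Hennie, 1965). Removing one player by Cauchy–Schwarz comes from Babai, Nisan and Szegedy (1992). Our observation is that the same step also removes one attention layer. Section 5 uses dispersers (Sipser, 1988) and cell sampling (Siegel, 2004; Panigrahy, Talwar and Wieder, 2010; Larsen, 2012).

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. Logarithms are in base two.

### 2.1 Transformer with full attention

Position $i$ holds a state $x_i$ of $Hd$ numbers in $p$-bit fixed point, where $p\ge\log n$. The initial state is an arbitrary function of the token and its position. In a full layer, head $h$ computes
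$$y_i^h=\frac{\sum_{j\le i}e^{s_{ij}}V^hx_j}{\sum_{j\le i}e^{s_{ij}}},\qquad s_{ij}=\langle Q^hx_i,K^hx_j\rangle,$$
where $Q^h,K^h,V^h$ are $d\times Hd$ matrices. The new state is an arbitrary function of $i,x_i,y_i^1,\dots,y_i^H$. The answer is a function of the final state at position $n$.

Each term of the two sums is rounded to $p$ bits, and the terms are added exactly. The quotient is then rounded, and is taken to be zero if the denominator vanishes. An interval therefore contributes $H(d+1)$ partial sums, of at most $2p$ bits each, to any later position. This is at most
$$w:=4Hdp$$
bits. Our lower bounds use nothing else about softmax.

### 2.2 Scans and two-way hybrids

**Definition 2.1.** An *$s$-bit scan* visits all positions, in increasing or in decreasing order. It carries an $s$-bit state with a fixed initial value. At each position, an arbitrary position-dependent function updates both the carried state and the position's state.

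A *two-way hybrid* is a stack of full layers and scans in any order. Its bandwidth $S$ is the sum of $s$ over its scans.

Forward scans include causal linear attention, Mamba and DeltaNet.

The proof of Theorem 1.1(b) also lets each position keep unlimited private data between layers. With such storage, two scans implement unmasked linear attention, a two-sided sliding window, or unmasked attention over summaries. The bandwidth is proportional to the size of the linear state, the window, or the summaries, respectively.

### 2.3 Sparse hybrids

**Definition 2.2.** Divide the positions into consecutive blocks of length $B$. A *sparse layer* works in three steps, each an arbitrary function.

1. Each block computes a summary from its states. Layers may share summaries.
2. Each position selects some of the blocks that end before it, using its state and their summaries.
3. Each position updates its state, using those summaries and all states in the selected blocks.

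A *sparse hybrid* is a stack of full layers, sparse layers and forward scans in any order.

Only the selection of raw blocks counts toward $t$. Access to summaries is unrestricted.

### 2.4 Tasks

**Definition 2.3 (Gated sum).** The prompt of $\mathsf{GatedSum}(L,M,r)$ is $z_0z_1\cdots z_{L+1}$. Segment $z_j$ has $N_j$ bits, where
$$N_j=Mr^{L+1-j}\quad(j\in[L+1]),\qquad N_0=N_1.$$
Index $i$ of segment $1$ has one child, index $i$ of segment $0$. For $j\ge2$, index $i$ of segment $j$ has the $r$ children $(i-1)r+1,\dots,ir$ in segment $j-1$. Working modulo $2$, set
$$v_0=z_0,\qquad v_j[i]=z_j[i]\sum_{c\text{ child of }i}v_{j-1}[c].$$
The answer is $\sum_{i\in[M]}v_{L+1}[i]$.

**Definition 2.4 (Chained lookup).** The prompt lists tables $z_{L+1},\dots,z_1$, followed by one query token $q\in[A]$. Table $z_j\in\{0,1\}^{m_j}$ is packed $b$ bits to a token.

Let $\mathcal A_0=[A]$ and $\mathcal A_j=\mathcal A_{j-1}\times\{0,1\}^{D_j}$. The task is specified by maps $P_j:\mathcal A_{j-1}\to[m_j]^{D_j}$. Define *addresses*
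$$\alpha_0=q,\qquad\alpha_j=\big(\alpha_{j-1},\ \text{the bits of }z_j\text{ at }P_j(\alpha_{j-1})\big).$$
The answer is $\alpha_{L+1}$. The parameters are chosen in Section 5.1.

## 3 Two-way communication model

We guess what the scans carry between segments, and let each segment check its part of the guess. The remaining communication is causal. For $0\le\ell\le L$, consider the following model.

> **The $\ell$-round verification model**
>
> **Settings.** There are players $0,\dots,\ell+1$ and $\ell$ rounds.
>
> **Input.** Player $j$ starts with the view $X_j^0=z_j\in\{0,1\}^{N_j}$.
>
> **Communication.** In round $\nu$, for each $i<j$, player $j$ receives a message $\Pi_{i,j}^\nu(X_i^{\nu-1},X_j^{\nu-1})$ of $wN_j$ bits. Appending these messages to $X_j^{\nu-1}$ gives $X_j^\nu$. Senders learn nothing.
>
> **Output.** Player $j$ outputs a bit $c_j(X_j^\ell)$. The product of these bits is called an *$\ell$-round test*.

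The view of player $j$ depends only on $z_0,\dots,z_j$.

**Lemma 3.1.** Consider a two-way hybrid with $L$ full layers and bandwidth $S$. The prompts of $\mathsf{GatedSum}(L,M,r)$ can be partitioned into at most $2^{(L+1)S+1}$ classes such that the hybrid's answer is constant on each class, and the indicator of each class is an $L$-round test.

*Proof.* The *trace* of a prompt consists of the hybrid's answer and the state that each scan carries across each of the $L+1$ segment boundaries. It has $(L+1)S+1$ bits. Classify prompts by their trace.

Fix a candidate trace $\tau$. Player $j$ simulates the network on its own segment. For a scan, it reads the incoming state from $\tau$, or uses the initial value if the scan starts in its segment. For the $\nu$-th full layer, it receives the partial sums of earlier segments in round $\nu$. It accepts if all its outgoing scan states agree with $\tau$. The last player also checks the answer.

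If $\tau$ is the true trace, everyone accepts. Conversely, suppose everyone accepts. We show by induction on layers that the simulation is the true run. A full layer with correct inputs is simulated correctly. In a scan, the first segment visited is simulated correctly, so its check shows that the next state recorded in $\tau$ is correct. The same reasoning then applies to each following segment. Hence $\tau$ is the true trace. ∎

## 4 Two-way communication lower bound

### 4.1 Parameters and strategy

The width assumption in Theorem 1.1(b) says that
$$r\ge128\cdot4^Lw.\tag{1}$$
For $T\subseteq[N_{\ell+1}]$, write $F_{\ell,T}=\sum_{i\in T}v_{\ell+1}[i]\bmod2$. Expectations are over uniform inputs.

There are exponentially many traces, so each test must have exponentially small correlation with the answer. We prove this by removing the last player and the last round together.

**Lemma 4.1.** Assume (1). Let $0\le\ell\le L$, and let $T\subseteq[N_{\ell+1}]$ satisfy $|T|\ge4^{\ell-L}N_{\ell+1}$. Every $\ell$-round test $C$ satisfies
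$$\big|\mathbb E\,(-1)^{F_{\ell,T}}C\big|\le2\cdot2^{-|T|/16}.$$

*Proof of Theorem 1.1(b).* Apply Lemma 4.1 with $\ell=L$ and $T=[M]$ to every class from Lemma 3.1. This gives
$$2\Pr[\text{correct}]-1\le2^{(L+1)S+2-M/16}\le2^{2-M/32}.\qquad∎$$

**Corollary 4.2.** Consider the task of outputting $v_{L+1}[i]$ at the $i$-th position of the last segment, for all $i$. It is solved by $L+1$ full layers of width $O(\log n)$. A two-way hybrid with $L$ full layers that satisfies (1) and $S+1\le M/(32(L+1))$ succeeds with probability at most $\frac12+2^{1-M/32}$.

*Proof.* The upper bound is in Appendix A. For the lower bound, append a one-bit scan that adds the outputs, and apply Theorem 1.1(b). ∎

### 4.2 The initial step

For $\ell=0$, we have $C=c_0(z_0)c_1(z_1)$ and $F_{0,T}=\sum_{i\in T}z_0[i]z_1[i]$. Cauchy–Schwarz over $z_0$ gives
$$\big|\mathbb E(-1)^{F_{0,T}}C\big|^2\le\mathbb E_{z_1,z_1'}\Big|\mathbb E_{z_0}(-1)^{\sum_{i\in T}z_0[i](z_1[i]+z_1'[i])}\Big|=2^{-|T|}.$$

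### 4.3 Inductive step

Let $\ell\ge1$, and assume the lemma for $\ell-1$. Write $u=(z_0,\dots,z_\ell)$ and $z=z_{\ell+1}$. Let $c(u,z)$ be the last player's output.

**Step 1: Removing the earlier outputs.** The other factors of $C$ depend only on $u$ and are bounded by $1$. Cauchy–Schwarz over $u$ gives
$$\big|\mathbb E(-1)^{F_{\ell,T}}C\big|^2\le\mathbb E_{z,z'}\,\mathbb E_u\Big[(-1)^{F_{\ell,T}(u,z)+F_{\ell,T}(u,z')}c(u,z)c(u,z')\Big].\tag{2}$$

Fix $z$ and $z'$. Let $\Delta=\{i\in T:z[i]\ne z'[i]\}$, and let $T'\subseteq[N_\ell]$ be the set of children of $\Delta$. Modulo $2$, the exponent in (2) equals $F_{\ell-1,T'}(u)$.

Call the pair $(z,z')$ *good* if $|\Delta|\ge|T|/4$. By Hoeffding's inequality, a pair fails to be good with probability at most $e^{-|T|/8}$. For a good pair,
$$|T'|\ge r|T|/4\ge4^{\ell-1-L}N_\ell,$$
so the induction hypothesis applies to $T'$.

**Step 2: Removing the last round.** Prescribe all messages $\pi$ received by the last player on input $z$, and all messages $\pi'$ received on input $z'$. These determine $c(u,z)c(u,z')$.

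We claim that the event "$u$ produces $\pi$ and $\pi'$" is an $(\ell-1)$-round test on players $0,\dots,\ell$. By induction on rounds, $u$ produces $\pi$ exactly when
$$\Pi_{i,\ell+1}^\nu\big(X_i^{\nu-1},(z,\pi^{<\nu})\big)=\pi_i^\nu\qquad\text{for all }0\le i\le\ell\text{ and }\nu\in[\ell].$$
Here $\pi^{<\nu}$ denotes the prescribed messages of earlier rounds. Player $i$ can check its equations from $X_i^{\ell-1}$ alone. The same holds for $\pi'$, which proves the claim.

**Step 3: Summing over messages.** The total length of $(\pi,\pi')$ is
$$2\ell(\ell+1)wN_{\ell+1}\le4^\ell\cdot w\cdot4^{L-\ell}|T|=4^Lw|T|.$$
For a good pair, the inner expectation in (2) is therefore at most
$$2^{4^Lw|T|}\cdot2\cdot2^{-r|T|/64}\le2\cdot2^{-|T|/8},$$
where we used (1). For other pairs it is at most $1$.

The right side of (2) is thus at most $3\cdot2^{-|T|/8}$. Taking square roots proves Lemma 4.1. ∎

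## 5 Lower bound for sparse hybrids

The preceding argument cannot afford to guess summaries of linear size. We instead vary one table at a time, so that no table is charged for the summaries of longer tables. The following model restricts only how the last position reads the context.

> **The decoding model**
>
> **Settings.** There is a reader, and one server for each table.
>
> **Input.** Server $j$ has a memory $\mu_j$, with one cell of $BW$ bits per block of $z_j$. It also has a summary $\sigma_j$ of fixed length at most $(1-\varepsilon)m_j$. Both are arbitrary functions of $z_j,\dots,z_{L+1}$. The reader receives $q$, all summaries, and a $W$-bit string $\eta$ that is an arbitrary function of the tables.
>
> **Communication.** The reader adaptively makes $L$ *calls* and at most $t$ *probes*, in any order. In call $\nu$ it announces a $W$-bit request. Each server replies with $W$ bits determined by $\nu$, the request and its memory. A probe returns one cell.
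>
> **Output.** The reader answers from its history, which includes its initial information.

**Lemma 5.1.** If every table consists of whole blocks, a hybrid satisfying the bounds of Theorem 1.2(b) yields a decoding protocol with the same answers.

*Proof.* Let a block's cell hold its states at the inputs of all full and sparse layers. This takes $B(L+a)Hdp\le BW$ bits. Let $\sigma_j$ collect the summaries of table $j$. By causality, $\mu_j$ and $\sigma_j$ depend only on $z_j,\dots,z_{L+1}$. Let $\eta$ collect the scan states entering position $n$.

The reader simulates position $n$. For a full layer, it sends its state as the request and receives the partial sums. For each selected block, it makes one probe. ∎

### 5.1 Parameters and strategy

Set
$$K=W^2,\qquad G=(2K)^{t+1},\qquad\lambda_j=G^{L+2-j},$$
$$m_1=bBK^2,\qquad m_{j+1}=K\lambda_jm_j,\qquad A=(2K)^t\lambda_1m_1.$$
Every table consists of whole blocks. For large $W$,
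$$W\le n\le3BK^{L+2}G^{L(L+3)/2}\le W^{2(t+1)(L+2)^2}.$$
The definitions also give
$$m_i\lambda_i\cdots\lambda_{j-1}\le m_j/K\qquad(1\le i<j\le L+1),\tag{3}$$
$$\lambda_j^2m_j/2=(2K)^t\lambda_{j+1}m_{j+1}\qquad(j\in[L]).\tag{4}$$

Choose $\delta\in(0,\frac12)$ with binary entropy at most $\varepsilon/4$. Put $D_j=\lceil\delta^{-1}\ln(4|\mathcal A_{j-1}|)\rceil$. Since $L,t,\varepsilon$ are fixed, $D_j=O(\log n)$ and all addresses have $O(\log n)$ bits.

**Lemma 5.2.** The map $P_j$ can be chosen with the following property. If $z,z'\in\{0,1\}^{m_j}$ differ in at least $\delta m_j$ places, then they agree on $P_j(\alpha)$ for fewer than $m_j$ addresses $\alpha$.

*Proof.* Choose all entries of $P_j$ independently and uniformly. Fix a set of at least $\delta m_j$ places and a set of $m_j$ addresses. All these addresses avoid all these places with probability at most $e^{-\delta D_jm_j}$. There are at most $2^{m_j}|\mathcal A_{j-1}|^{m_j}$ choices of the two sets. The total failure probability is at most $2^{-m_j}<1$. ∎

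Fix these maps and any decoding protocol. Let $\mathcal H_j$ be the reader's history just before call $j$, and let $\mathcal H_{L+1}$ be its final history. We construct inputs with many addresses but few histories.

**Lemma 5.3.** Let $0\le j\le L+1$, and fix $z_{j+1},\dots,z_{L+1}$ arbitrarily. There are sets $Z_i\subseteq\{0,1\}^{m_i}$ of size $\lambda_i$, for $i\in[j]$, and a set $\Lambda\subseteq[A]\times Z_1\times\cdots\times Z_j$ such that:

1. Distinct elements of $\Lambda$ have distinct addresses $\alpha_j$.
2. If $j=0$, then $\Lambda=[A]$. Otherwise, $|\Lambda|\ge\lambda_j^2m_j/2$.
3. If $j\ge1$, then $\mathcal H_j$ takes at most $\lambda_jm_j$ values on $\Lambda$.

*Proof of Theorem 1.2(b).* Take $j=L+1$. Since $\lambda_{L+1}>2$, the correct answer takes more values on $\Lambda$ than the final history does. So the protocol errs, and by Lemma 5.1 the hybrid errs. ∎

### 5.2 Inductive step

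Lemma 5.3 is immediate for $j=0$. Let $j\ge1$, and fix $z_{j+1},\dots,z_{L+1}$. For every candidate $z$ for table $j$, the induction hypothesis supplies sets $Z_1(z),\dots,Z_{j-1}(z)$ and $\Lambda(z)$. By (4), or by the choice of $A$ when $j=1$,
$$|\Lambda(z)|\ge(2K)^t\lambda_jm_j.$$

**Step 1: Sampling cells.** Server $j$ has $g=m_j/(bB)$ cells. This is a multiple of $K^2$, so $g/K\ge2t$ for large $W$. A uniformly random set of $g/K$ cells contains any given set of at most $t$ cells with probability at least
$$\Big(\frac{g/K-t}{g}\Big)^t\ge(2K)^{-t}.$$
By averaging, we can choose a set $\Gamma(z)$ of $g/K$ cells and a set $\Lambda'(z)\subseteq\Lambda(z)$ of size exactly $\lambda_jm_j$ with the following property. On every element of $\Lambda'(z)$, with $z_j=z$, all probes to server $j$ lie in $\Gamma(z)$.

**Step 2: Fixing what the reader sees.** The *signature* of $z$ has four parts.

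- **Summary.** The string $\sigma_j$, of at most $(1-\varepsilon)m_j$ bits.
- **Shorter tables.** This part records the sets $Z_i(z)$ for $i<j$. For each $i<j$ and each choice of $z_i,\dots,z_{j-1}$ from these sets, it records $\mu_i$ and $\sigma_i$. For each choice of $z_1,\dots,z_{j-1}$, it records $\eta$. By (3) and $m_1\ge K$, this takes at most $(L(W+2)+W)m_j/K$ bits.
- **Sampled cells.** The set $\Gamma(z)$ and its contents. This takes at most $(g/K)(\log(eK)+BW)\le2Wm_j/K$ bits.
- **Early calls.** For each $\nu<j$, the distinct requests made in call $\nu$ on $\Lambda(z)$, each paired with the reply of server $j$. This part is empty if $j=1$. Otherwise the requests are determined by $\mathcal H_{j-1}$, so there are at most $\lambda_{j-1}m_{j-1}=m_j/K$ per call. Padding the lists by repetition, this takes at most $2LWm_j/K$ bits.

The last three parts total at most $(5L+3)m_j/W$ bits, which is at most $\varepsilon m_j/2$ for large $W$. Hence some signature is shared by at least $2^{\varepsilon m_j/2}$ candidates.

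A Hamming ball of radius $\delta m_j$ has at most $2^{\varepsilon m_j/4}$ points. Also $2^{\varepsilon m_j/4}\ge\lambda_j$ for large $W$, since $m_j\ge W^4$. We can therefore greedily choose a set $Z_j$ of $\lambda_j$ candidates with this signature, at pairwise distance at least $\delta m_j$.

These candidates share the sets $Z_1,\dots,Z_{j-1}$. Pick any $z^*\in Z_j$ and write $\Lambda'=\Lambda'(z^*)$.

**Step 3: Counting histories.** Fix an element of $\Lambda'$. We claim that every $z\in Z_j$ gives the same history $\mathcal H_j$ as $z^*$.

The memories and summaries of servers $i>j$ do not depend on $z$. Those of servers $i<j$ are recorded in the signature, as are $\sigma_j$ and $\eta$. So the reader starts with the same information in both runs, and only server $j$ could respond differently.

Suppose the runs agree up to some operation before call $j$. If it is a probe to server $j$, it lies in $\Gamma(z^*)$, whose contents are in the signature. If it is a call, its request and the reply of server $j$ are in the signature. Either way the runs continue to agree, which proves the claim.

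Thus $\mathcal H_j$ takes at most $|\Lambda'|=\lambda_jm_j$ values on $\Lambda'\times Z_j$.

**Step 4: Counting addresses.** The set $\Lambda'\times Z_j$ has $N=\lambda_j^2m_j$ elements. The address $\alpha_j$ includes $\alpha_{j-1}$, which does not depend on $z_j$ and is injective on $\Lambda'$. So two elements with the same address have the same $\Lambda'$-component.

By Lemma 5.2, each ordered pair of distinct tables in $Z_j$ gives equal addresses for fewer than $m_j$ elements of $\Lambda'$. Including the diagonal, at most $2N$ ordered pairs in $\Lambda'\times Z_j$ have equal addresses. By Cauchy–Schwarz, there are at least $N^2/(2N)=\lambda_j^2m_j/2$ distinct addresses.

Let $\Lambda$ contain one element for each address. This proves Lemma 5.3. ∎

## 6 Conclusion

The hierarchy in the number of full layers survives both look-ahead and linear-size memory. Two-way scans can replace the last full layer at one output position, but even nearly linear bandwidth does not in general replace a second. Causal summaries cannot in general replace even one layer while they hold a constant fraction less than the prompt.

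Our results have three limits.

- **Selections.** Theorem 1.2 keeps $t$ constant, and its task is solved with $O(\log n)$ selections. The decoding model contains static data structures of near-linear size. For these we know of no explicit lower bound beyond logarithmically many probes (see Dvir, Golovnev and Weinstein, 2019).
- **Both relaxations together.** We do not handle *unmasked* summaries that hold a constant fraction of the prompt.
- **The mask.** Full layers remain causal. Polynomial bounds for deep unmasked attention would imply new circuit lower bounds (Chen, Peng and Wu, 2025).

## Appendix A. Upper bounds

**A matching head.** Give each position $j$ a label $\beta_j\in\{0,\dots,n\}$ and an integer value of $O(\log n)$ bits. Give each position $i$ a target $\kappa_i\in[n]$. Use the score
$$-p(\kappa_i-\beta_j)^2=\big\langle(-p\kappa_i^2,\ 2p\kappa_i,\ -p),\ (1,\ \beta_j,\ \beta_j^2)\big\rangle.$$
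The embedding or the previous update writes these coordinates, and $Q,K,V$ select them.

Let $p$ be a sufficiently large multiple of $\log n$, with half its bits fractional. Matches have weight $1$, and all other terms round to $0$. The head returns the mean of the matching values at positions $j\le i$, with error below $1/(2n)$. When the number of matches is known, this determines their sum. Dimension $d=O(1)$ suffices.

**Theorem 1.1(a) and Corollary 4.2.** In layer $j\in[L+1]$, label each position of segment $j-1$ with the position of its parent, and give it its entry of $v_{j-1}$ as value. All other labels are $0$, and $\kappa_i=i$. Each position of segment $j$ obtains the sum over its children and computes its entry of $v_j$.

In layer $L+2$, give all of segment $L+1$ the label $n$ and the values $v_{L+1}$. Position $n$ obtains the answer. One head is used throughout.

**Theorem 1.1(c).** For the first construction, compute $v_L$ in $L$ layers as above. A forward scan accumulates the $M$ child sums modulo $2$ while passing segment $L$. It uses one more bit to add the gated sums while passing segment $L+1$.

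For the second construction, use $2r$ heads in the first layer. Each position of segment $2$ fetches $z_1[c]$ and $z_0[c]$ for its $r$ children $c$, and computes its entry of $v_2$ directly. The remaining $L-1$ layers compute $v_3,\dots,v_{L+1}$. A one-bit scan adds the entries of $v_{L+1}$.

**Theorem 1.1(d).** We may assume $n\ge2$. Keep the first $L$ layers. A backward scan picks up $x_n$ and accumulates the attention sums of layer $L+1$ for position $n$. It carries at most $Hdp+w=5Hdp$ bits. It writes the head outputs at position $1$ and leaves all other positions unchanged. A forward scan with $Hdp$ bits carries these outputs to position $n$, where it applies the final update.

**Theorem 1.2(a).** Label each context position with its index and use its token as the value. Before layer $j$, position $n$ holds $\alpha_{j-1}$. It uses $D_j$ matching heads to fetch the tokens containing the bits at $P_j(\alpha_{j-1})$, and forms $\alpha_j$. After $L+1$ layers it holds the answer. Here $H=O(\log n)$, $d=O(1)$ and $p=O(\log n)$. ∎
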